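# The balance condition for excitatory-inhibitory networks with local connectivity patterns

Claude

*Autonomous unpublished manuscript*

## Abstract

The classical stability criterion for strongly coupled excitatory-inhibitory (EI) networks involves only the mean couplings between cell types. Shao et al. showed that chain motifs can invalidate it. Here we determine what replaces it. We study linear dynamics on exchangeable random networks, a class that allows motifs of all orders and any number of cell types. We prove a necessary and sufficient condition for such a network to be stable with a gain that stays bounded as its size $N$ grows. The theorem covers every bounded connectivity kernel when the in-degree lies between $\log^4N$ and $N/\log^3N$. It also covers dense networks whose kernel is regular or of finite rank and has no nonzero imaginary eigenvalue. The central requirement is that the mean kernel satisfy the Kreiss resolvent condition, which its eigenvalues alone do not decide. When the two synapses of a pair are conditionally independent, the limiting response is a projection onto the null space of this kernel. As an application, we treat dense inhibition-dominated networks with symmetric, type-independent connection probabilities of mean $c$. In this class, chain motifs force an instability exactly when their strength exceeds $\sqrt c/(1+\sqrt c)$. For conditionally independent synapses, we also find the exact strength up to which the inhibitory response must be paradoxical.

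## Introduction

In balanced networks, each neuron receives $K\gg1$ synapses of strength $1/\sqrt K$, and inhibition keeps the resulting large excitation in check [2,3]. When synapses are independent, a small matrix of mean couplings governs the population activity. It decides whether that activity is stable, and whether inhibitory neurons respond paradoxically to their own input [4].

Cortical synapses are not independent [5,6]. Among their correlations, chains have a particularly strong influence on population responses [7]. Shao, Dahmen, Recanatesi, Shea-Brown and Ostojic [1] found that over-represented chains create a positive outlying eigenvalue even when inhibition dominates. Using a Gaussian approximation, they concluded that at strong coupling any fixed excess of chains destabilizes a network that is not tightly balanced. They also proposed an effective matrix $\mathbf J^0+[\mathbf Z^2]$ for the responses, and called for a revision of the classical balance criteria. This raises a general question: which connectivity statistics are compatible with stability at strong coupling?

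Earlier work answers parts of this question. Mean-field theories treat spatial structure, heterogeneous degrees and several motif families [8–13]. In random matrix theory, outliers are understood for perturbations of bounded norm or finite rank [14–16], and structured means have been studied diagrammatically [17]. For general directed kernels, the spectrum converges on the scale of its largest eigenvalues [18]. That scale is too coarse to decide stability, since even a mean with no nonzero eigenvalue can create outliers [19,20]. For centered matrices with reciprocal correlations, the bulk is described by a Dyson equation [21]. To our knowledge, no earlier theorem decides stability when the mean is simultaneously of diverging norm, non-normal, of infinite rank and itself random. Motifs at strong coupling generally produce such a mean.

Here we solve this problem for stability with bounded gain. Sec. I defines the model, and Sec. II states the main theorem. Sec. III derives the balance condition and applies it to the networks of Ref. [1]. Sec. IV treats responses. The main theorem is proved in the Appendices.

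## I. Network model

### A. Network connectivity

Each of $N$ neurons carries a hidden feature $x_i$, drawn independently from a standard probability space $(\Omega,\mu)$. The feature may encode cell type, position or the propensity to form connections. The space is partitioned into populations $\Omega_1,\dots,\Omega_P$, with fractions $\alpha_p=\mu(\Omega_p)>0$ and indicators $1_p$. We set $J_{ii}=0$ and

$$J_{ij}=\frac GN\,W(x_i,x_j)+Z_{ij},\qquad i\ne j. \tag{1}$$

Given the features, the pairs $(Z_{ij},Z_{ji})$, $i<j$, are real, independent and centered, with

$$N\,\mathbb E Z_{ij}^2=V(x_i,x_j)+o(1),\qquad N\,\mathbb E Z_{ij}Z_{ji}=T(x_i,x_j)+o(1) \tag{2}$$

uniformly. The pairs are either Gaussian or uniformly bounded by $o(\log^{-2}N)$. The real kernels $W,V,T$ do not depend on $N$, and $V,T$ are bounded. We identify a kernel with its integral operator on $L^2(\mu)$, and a function with the operator of multiplication by it. We write $\|\cdot\|$ for the operator norm and $r(\cdot)$ for the spectral radius.

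The coupling $G=G_N$ tends to infinity, with $G_{N+1}/G_N$ bounded. Throughout, we assume one of two regimes.

**Diluted regime.** $G=o(\sqrt N/\log^{3/2}N)$, and $W$ is any bounded measurable kernel.

**Dense regime.** $G=O(\sqrt N)$, and $W$ has no nonzero purely imaginary eigenvalue. In addition, either $W$ has finite rank with factors in $L^4$, or it is bounded and *regular*. To define regularity, let $k_x=(W(x,\cdot),W(\cdot,x))\in L^2\oplus L^2$. We require constants $c_0,d>0$ such that

$$\mu\{y:\|k_y-k_x\|\le\varepsilon\}\ge c_0\varepsilon^d\qquad(x\in\Omega,\ 0<\varepsilon\le1). \tag{3}$$

For example, this holds when the features of each population are uniform on a cube and $W$ is Hölder continuous on each block.

Networks with in-degrees of order $K$ and weights of order $1/\sqrt K$ have $G\asymp\sqrt K$. They fall in the diluted regime when $\log^4N\ll K\ll N/\log^3N$. For $K\asymp N$, Eq. (1) is the Aldous–Hoover representation [22]. It describes every infinite exchangeable array of bounded rescaled weights in which disjoint groups of neurons are wired independently. Motif statistics are integrals of the kernels. For instance, $\mathbb E J_{ij}J_{jk}=(G/N)^2\langle1,W^2 1\rangle$ for distinct $i,j,k$.

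### B. Network dynamics

As in Ref. [1], the rates obey $\dot{\boldsymbol r}=-\boldsymbol r+J\boldsymbol r+\boldsymbol I(t)$. The response matrix is $\chi(z)=(z-J)^{-1}$, where $z=1+i\omega$ corresponds to input frequency $\omega$. Let $\mathbb H=\{z:\operatorname{Re}z\ge1\}$.

**Definition.** The network is *uniformly stable* if there is $R<\infty$ such that, with probability tending to one, $\chi(z)$ exists and $\|\chi(z)\|\le R$ for all $z\in\mathbb H$.

Equivalently, the dynamics are stable and, starting from rest, $\int\|\boldsymbol r\|^2dt\le R^2\int\|\boldsymbol I\|^2dt$ for every input. The mean response of the $N_p$ neurons of population $p$ to a uniform input to population $q$ is

$$\chi_{pq}(z)=\frac1{N_p}\sum_{x_i\in\Omega_p,\ x_j\in\Omega_q}\chi_{ij}(z).$$

The inhibitory response is *paradoxical* if $\chi_{II}(1)<0$.

## II. The effective operator

We call $m\in L^\infty(\mu)$ *admissible at* $z$ if

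$$(z-Tm)\,m=1,\qquad r(V|m|^2)<1. \tag{4}$$

This is the Dyson equation, with its side condition, that Erdős, Krüger and Renfrew introduced for centered matrices [21]. There is at most one admissible function (Appendix A), and we denote it by $m_z$. Define

$$\Sigma_z(x)=(Tm_z)(x),\qquad \chi^{\rm eff}(z)=(z-\Sigma_z-GW)^{-1}. \tag{5}$$

The deterministic operator $GW+\Sigma_z$ takes the place of the effective matrix of Ref. [1].

**Theorem 1.** *In either regime, the network is uniformly stable if and only if both of the following hold:*

*(I) an admissible $m_z$ exists at every $z\in\mathbb H$;*

*(II) $\limsup_{N\to\infty}\sup_{z\in\mathbb H}\|\chi^{\rm eff}(z)\|<\infty$.*

*In that case, for each $z\in\mathbb H$,*

$$\chi_{pq}(z)-\alpha_p^{-1}\langle1_p,\chi^{\rm eff}(z)1_q\rangle\to0\quad\text{in probability}. \tag{6}$$

The proof has two steps. First, in the dense regime, sampling the features perturbs $GW$ at order one, which is also the size of the stability margin. Appendix B shows that this perturbation is nevertheless negligible in a norm adapted to each frequency. Second, the noise $Z$ is also of order one. Appendix C replaces it by its free model [23,24] and factorizes the resulting operator. Both steps can be reversed, which gives necessity (Appendix D).

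We also use a simpler fact, essentially known [18] and proved at the end of Appendix C.

**Lemma 1.** *For any square-integrable $W$, each nonzero eigenvalue $\lambda$ of $W$ gives an eigenvalue $G(\lambda+o(1))$ of $J$, with probability tending to one.*

## III. The balance condition

### A. General criterion

The Kreiss constant of $W$ [25] is

$$\kappa(W)=\sup_{\operatorname{Re}\zeta>0}\ \operatorname{Re}\zeta\,\|(\zeta-W)^{-1}\|\in[1,\infty]. \tag{7}$$

It does not change when $W$ is multiplied by a positive number. A matrix is *Hurwitz* if all its eigenvalues have negative real part.

**Theorem 2.** *In either regime:*

*(a) Uniform stability implies $\kappa(W)<\infty$. Conversely, if $\kappa(W)<\infty$ and $\sup V\le1/(8\kappa(W))$, the network is uniformly stable.*

*(b) If $T=0$, the network is uniformly stable if and only if $\kappa(W)<\infty$ and $r(V)<1$.*

*(c) Let $W=UY^*$ with injective $U,Y:\mathbb C^k\to L^2$, and suppose $W$ has no nonzero imaginary eigenvalue. The network is uniformly stable if and only if (I) holds, $Y^*U$ is Hurwitz, and $\det(Y^*m_zU)\ne0$ on $\mathbb H$.*

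Multiplying all weights by a constant rescales $V$ and leaves $\kappa(W)$ unchanged. A wiring rule can therefore support uniform stability at strong coupling exactly when $\kappa(W)<\infty$. This is the revised balance condition.

*Proof.* (a) By (II) and $\|\Sigma_z\|=O(1/|z|)$ (Appendix A), there are $R,b,N_0$ such that $\|(z-G_NW)^{-1}\|\le R$ for $\operatorname{Re}z\ge b$ and $N\ge N_0$. Given $\zeta$ with $\operatorname{Re}\zeta>0$, take the first $N\ge N_0$ with $G_N\operatorname{Re}\zeta\ge b$. Then $\|(\zeta-W)^{-1}\|\le RG_N$. If $N>N_0$, the product $G_N\operatorname{Re}\zeta$ is bounded, because $G_N/G_{N-1}$ is. If $N=N_0$, the resolvent is bounded by a constant and is $O(1/|\zeta|)$ at infinity. Hence $\kappa(W)<\infty$.

Conversely, the bound on $V$ and Appendix A give (I) with $|m_z|\le2$. Then $\|\Sigma_z\|\le1/(4\kappa)$. Since $\|(z-GW)^{-1}\|\le\kappa$ on $\mathbb H$, (II) follows.

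(b) Here $m_z=1/z$ and $\Sigma_z=0$. Thus (I) reads $r(V)<1$, and by the argument in (a), (II) is equivalent to $\kappa(W)<\infty$.

(c) We have $(\zeta-W)^{-1}=\zeta^{-1}[1+U(\zeta-Y^*U)^{-1}Y^*]$, so $\kappa(W)<\infty$ exactly when $Y^*U$ is Hurwitz. Similarly,

$$\chi^{\rm eff}(z)=m_z+m_zU\,(G^{-1}-Y^*m_zU)^{-1}Y^*m_z. \tag{8}$$

On a compact subset of $\mathbb H$, this stays bounded as $G\to\infty$ exactly when the determinant has no zero there. For large $|z|$ we have $\kappa\|\Sigma_z\|\le1/2$, which gives $\|\chi^{\rm eff}(z)\|\le2\kappa$. ∎

### B. Fully connected networks

Pairwise motifs in Gaussian networks arise from additive kernels,

$$W(x,y)=\bar W_{pq}+a_q(x)+b_p(y),\qquad x\in\Omega_p,\ y\in\Omega_q,$$

where $a_q,b_p\in L^4$ have mean zero on each population. Suppose that the $a_q$ are linearly independent, and likewise the $b_p$. Take $U=(1_p;\,a_q)$ and $Y=(\sum_q\bar W_{pq}1_q+b_p;\,1_q)$. With $\alpha=\operatorname{diag}(\alpha_p)$ and the chain covariances $\mathsf C_{pq}=\langle b_p,a_q\rangle$,

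$$Y^*U=\begin{pmatrix}\bar W\alpha&\mathsf C\\ \alpha&0\end{pmatrix},\qquad \det(\zeta-Y^*U)=\det(\zeta^2-\zeta\bar W\alpha-\mathsf C\alpha). \tag{9}$$

Excluding nonzero imaginary roots, the balance condition says that all $2P$ roots have negative real part.

For two populations, let $n(x)=1$ on $E$ and $n(x)=-g<0$ on $I$, and put

$$\beta=g\alpha_I-\alpha_E .$$

At strong coupling, the homogeneous model of Ref. [1] has $W=n(y)+a(x)+b(y)$. If $a\ne0$, the choice $U=(1,a)$, $Y=(n+b,1)$ gives the polynomial $\zeta^2+\beta\zeta-\langle a,b\rangle$. This is the outlier equation of Ref. [1]. For $\beta>0$, the balance condition holds exactly when chains are strictly under-represented.

When $\langle a,b\rangle=0$, the only nonzero eigenvalue of $W$ is $-\beta<0$, yet the network is not uniformly stable. Convergent motifs thus matter even though they move no eigenvalue of $W$. This agrees with the mean-field observation that heterogeneous in-degrees can break balance [9,10].

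### C. Networks with binary synapses

We now turn to the strongly connected regime of Ref. [1]. Let $x=(\text{type},\xi)$, with $\xi$ independent of the type. The synapse $j\to i$ is present with probability $F(\xi_i,\xi_j)\in[0,1]$, and it then has weight $w\,n(x_j)/\sqrt N$. The two synapses of a pair may have any joint law given the features. Thus $G=w\sqrt N$ and $W(x,y)=F(\xi,\xi')\,n(y)$.

We take $F$ symmetric, and either regular or of finite rank. Chain, convergent and divergent motifs then have the same probability, as assumed in Ref. [1]:

$$c=\langle1,F1\rangle\in(0,1),\qquad \rho^c=\|F1\|^2,\qquad \tau^c=\frac{\rho^c-c^2}{c(1-c)}\ge0 .$$

**Theorem 3.** *In this model:*

*(a) If $\beta<0$, or if $\beta>0$ and $F$ is not positive semidefinite, then $J$ has an eigenvalue with positive real part of order $\sqrt N$, with probability tending to one. This part needs neither regularity nor finite rank.*

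*(b) If $\beta=0$, the network is not uniformly stable for any $w>0$.*

*(c) If $\beta>0$ and $F$ is positive semidefinite, the network is uniformly stable for all sufficiently small fixed $w$. When $T=0$, the exact range is $w^2(\alpha_E+g^2\alpha_I)\|\tilde F\|<1$, where $\tilde F$ has kernel $F(\xi,\xi')(1-F(\xi,\xi'))$.*

*(d) For $\beta>0$, a uniformly stable network with given $c$ and $\tau^c\ge0$ exists if and only if*

$$\rho^c\le c^{3/2},\qquad\text{equivalently}\qquad \tau^c\le\frac{\sqrt c}{1+\sqrt c}. \tag{10}$$

*Proof.* Write $W=F\otimes B$, where $Bf=\langle n,f\rangle1$ acts on functions of the type. Then $B^2=-\beta B$. If $\beta=0$, then $W\ne0$ and $W^2=0$, so $\kappa(W)=\infty$. Otherwise $W$ is similar to the self-adjoint operator $(-\beta F)\oplus0$. The operator $F$ has a positive eigenvalue because $c>0$. Parts (a)–(c) now follow from Lemma 1 and Theorem 2, using $V(x,y)=w^2\tilde F(\xi,\xi')\,n(y)^2$.

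For (d), let $F$ be positive semidefinite. For every set $\mathcal A$ of features, the Cauchy–Schwarz inequality gives

$$\langle1_{\mathcal A},F1\rangle^2\le\langle1_{\mathcal A},F1_{\mathcal A}\rangle\langle1,F1\rangle\le c\,\mu(\mathcal A)^2 .$$

Hence $F1\le\sqrt c$ almost everywhere, and $\rho^c\le\sqrt c\,\langle1,F1\rangle=c^{3/2}$.

Conversely, if $c^2\le\rho^c\le c^{3/2}$, there is a function $f$ with values in $[0,1]$, mean $\sqrt c$ and second moment $\rho^c/c$. The *product rule* $F(\xi,\xi')=f(\xi)f(\xi')$ is positive semidefinite and has the required statistics. ∎

For $c=0.2$, the threshold is $\tau^c\approx0.31$. This lies above the physiological range $0.05$–$0.1$ quoted in Ref. [1].

Below the threshold, the outcome depends on the wiring rule. The product rule, whose single mean-field mode is familiar [12], is stable for small $w$ without tight balance. Thresholding correlated Gaussian variables, as in the SONET construction [26], instead gives $F=\Phi_{\rm G}(t_0+t_1(\xi+\xi'))$, where $\xi$ is Gaussian and $\Phi_{\rm G}$ is the normal distribution function. For $t_1\neq0$, strict log-concavity gives $F(\xi,\xi)F(\xi',\xi')<F(\xi,\xi')^2$ whenever $\xi\ne\xi'$. This continuous kernel is therefore not positive semidefinite. So the instability found in Ref. [1] does occur in that ensemble, but below the threshold (10) it is not a consequence of the chain frequency alone.

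### D. Reciprocal motifs

Reciprocal motifs can move the balance boundary by an amount that does not vanish with $N$. Take $F=c$ and $\sup V\le1/8$. Let $T=t>0$ on $E\times E$ and $T=0$ elsewhere. Then $zm_z=1$ on $I$, while on $E$

$$zm_z=\frac{2}{1+\sqrt{1-4\alpha_Et/z^2}} .$$

This is a power series in $z^{-2}$ with positive coefficients. Its modulus on $\mathbb H$ is therefore largest at $z=1$, and it decreases to $1$ along the real axis. By Theorem 2(c) with $U=1$ and $Y=cn$, uniform stability holds exactly when

$$g\alpha_I>\frac{2\alpha_E}{1+\sqrt{1-4\alpha_Et}} . \tag{11}$$

## IV. Population-averaged responses

### A. The strong-coupling limit

Suppose $\kappa(W)<\infty$. The operators $(1-GW)^{-1}$ are then uniformly bounded. They equal the identity on $\ker W$ and tend to zero on $\operatorname{ran}W$. For any $f$, a weak limit point $f_0$ of $(1-GW)^{-1}f$ satisfies $Wf_0=0$ and $f-f_0\in\overline{\operatorname{ran}W}$. Hence $(1-GW)^{-1}$ converges strongly to the projection $\Pi$ onto $\ker W$ along $\overline{\operatorname{ran}W}$. This is the classical Abel ergodic theorem.

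By Eq. (6), every uniformly stable network with $T=0$ therefore satisfies

$$\chi_{pq}(1)\to\alpha_p^{-1}\langle1_p,\Pi1_q\rangle . \tag{12}$$

The role of the null space was anticipated at the mean-field level in Ref. [11]. In the setting of Theorem 2(c), with arbitrary $T$, Eq. (8) gives the same formula with $\Pi$ replaced by $m_1-m_1U(Y^*m_1U)^{-1}Y^*m_1$.

### B. Paradoxical responses

Every uniformly stable network of Sec. III C is inhibition-stabilized. Indeed, by Lemma 1, its excitatory subnetwork has a positive eigenvalue of order $\sqrt N$. Ref. [1] observed that chains can mask the paradoxical signature of this regime. The next result says exactly when that is possible.

**Theorem 4.** *For every uniformly stable network of Sec. III C with $T=0$,*

$$\chi_{II}(1)\to1-\psi\,\frac{g\alpha_I}{g\alpha_I-\alpha_E},\qquad\text{where}\quad \frac{c^2}{\rho^c}\le\psi\le1 . \tag{13}$$

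*The product rule attains $\psi=c^2/\rho^c$. Consequently, for given $c^2\le\rho^c\le c^{3/2}$, the limit is negative for all these networks if and only if*

$$\frac{\rho^c}{c^2}<\frac{g\alpha_I}{g\alpha_I-\alpha_E}. \tag{14}$$

*Proof.* Let $\Pi_F$ be the orthogonal projection onto $\ker F$. The decomposition in the proof of Theorem 3 gives $\Pi=1+(1-\Pi_F)\otimes B/\beta$. Eq. (12) then yields the limit in Eq. (13) with $\psi=\|(1-\Pi_F)1\|^2\le1$. Since $F1\in\operatorname{ran}F$,

$$\psi\ge\frac{\langle1,F1\rangle^2}{\|F1\|^2}=\frac{c^2}{\rho^c},$$

with equality when $F$ has rank one. ∎

For example, take $c=\tau^c=0.1$. The product network responds non-paradoxically as soon as $g\alpha_I/\alpha_E>19/9$, although its excitatory feedback diverges with $N$.

## V. Discussion

For the exchangeable networks considered here, the Kreiss condition on the mean kernel replaces the classical balance criterion. It reduces to the classical criterion when the kernel depends only on cell type and the coupling matrix has no eigenvalue on the imaginary axis. The residual synaptic noise enters only through Eq. (4).

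The applications show how far pairwise measurements constrain the dynamics in the model of Sec. III C. Above the threshold (10), the chain frequency alone proves instability. Below it, stability depends on whether the wiring rule is positive semidefinite. For conditionally independent synapses, Eq. (14) identifies the range in which inhibition stabilization must show up as a paradoxical response.

The results have limits. They concern linear dynamics, and they do not cover bounded in-degrees. Uniform stability is stronger than the absence of unstable eigenvalues. When it fails although $W$ has no eigenvalue with positive real part, we do not determine whether an eigenvalue of $J$ crosses the stability line. Finally, when the limit in Eq. (12) is zero, we do not determine the sign of the response at finite $N$.

## Appendix A: The Dyson equation

In the Appendices, "whp" means with probability tending to one, and random $o(1)$ terms tend to zero in probability. Constants $C$ do not depend on $N$.

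An operator with a bounded kernel maps $L^2$ to $L^\infty$, so its spectral radii on these two spaces agree. The operators $V|m|^2$ and $|m|^2V$ and their transposes therefore all have the same spectral radius on both spaces.

Eq. (2) implies $T(x,y)^2\le V(x,y)V(y,x)$. If $m,m'$ are admissible at $z$, the Cauchy–Schwarz inequality gives

$$\|(mm'T)^k\|_{\infty\to\infty}^2\le\|(|m|^2V)^k1\|_\infty\,\|(|m'|^2V^{\top})^k1\|_\infty\to0 .$$

So $1-mm'T$ is invertible on $L^\infty$. Since $m-m'=mm'\,T(m-m')$, we conclude that $m=m'$.

Let $\mathcal D$ be the set of $z$ at which $m_z$ exists. The derivative of $m-(z-Tm)^{-1}$ at $m_z$ is the invertible operator $1-m_z^2T$. The implicit function theorem and the upper semicontinuity of the spectral radius show that $\mathcal D$ is open and that $m_z$ is continuous on it. After removing one null set from $\Omega$, the formula $m_z=1/(z-Tm_z)$ gives versions that are continuous in the supremum norm.

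If $|z|^2\ge8\sup V$ and $z\neq0$, the map $m\mapsto(z-Tm)^{-1}$ is a contraction of the ball $\|m\|_\infty\le2/|z|$, and its fixed point is admissible. The function $h_z=zm_z$ satisfies

$$h_z-1=z^{-2}\,h_z\,(Th_z),\qquad 1/h_z=1-\Sigma_z/z. \tag{A1}$$

On any closed set $\mathcal C\subset\mathcal D\cap\mathbb H$, the families $\{h_z\}$ and $\{m_z\}$ are therefore precompact in the supremum norm, and $1/h_z$ is uniformly bounded.

## Appendix B: Sampling the features

Write $J=A+Z$, where $A$ is the mean term of Eq. (1), with zero diagonal. On $\mathbb C^N$, a function $f$ acts as $\operatorname{diag}f(x_i)$. For $z\in\mathcal D$, set

$$M(z)=(z-\Sigma_z-A)^{-1}=(z/h_z-A)^{-1}.$$

This Appendix compares $M$ with $\chi^{\rm eff}$. The case $W=0$ is immediate. Otherwise we rescale $G$ so that $\|W\|\le1$, and so that $|W|\le1$ when $W$ is bounded.

### 1. Truncation

Define $\mathcal K:L^2\oplus L^2\to L^2$ by $(\mathcal Ku)(x)=\langle k_x,u\rangle$. Let

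$$D=(\mathcal K\mathcal K^*)^{1/2}=(WW^*+W^*W)^{1/2}.$$

Write the singular value decomposition as $\mathcal Ke_a=s_a\varphi_a$ with $s_a>0$, so that $\varphi_a(x)=\langle k_x,e_a\rangle/s_a$.

For $\eta\in(0,1]$, put $s_0=\eta/G$. Let $\mathcal E$ be the span of the $\varphi_a$ with $s_a\ge s_0$, and let $P_0$ be the orthogonal projection onto $\mathcal E$. On $\mathcal E$, define

$$W_0=P_0WP_0,\quad (Sf)_i=\frac{f(x_i)}{\sqrt N},\quad \Delta_h=S^*hS-P_0hP_0,\quad L_s=\min(1,D/s).$$

The weights $L_s$ are a form of the ridge leverage weights used in kernel approximation [27].

Set $\gamma=0$ in the diluted regime, $\gamma=2/(d+2)$ for regular kernels in the dense regime, and $\gamma=1$ for finite-rank kernels in the dense regime. In every case

$$\theta=G^{1-\gamma}N^{-1/2}\log^{3/2}N\to0 .$$

We always take $\eta\ge\theta^{1/2}$. Let $\delta=2$ in the diluted regime, and let $\delta=\delta_N$ be any given sequence tending to zero in the dense regime.

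**Lemma 2.** *We have $\mathbb E\|\Delta_1\|\le C\theta^{1/2}$. Let $\mathcal H$ be a family of functions that is precompact in the supremum norm. If $\eta\to0$ slowly enough, then:*

*(a) $\dim\mathcal E=o(N)$, $\;G\|W-W_0\|\le2\eta$, and $\|A-GSW_0S^*\|=o(1)$;*

*(b) $\sup_{h\in\mathcal H}\|\Delta_h\|=o(\eta^2)$;*

*(c) $Gs\,\|L_s\Delta_1L_s\|=o(\eta^2)$, uniformly over dyadic $s\in[1/G,2\delta]$.*

*Proof.* In the dense finite-rank case, $\mathcal E$ is eventually fixed and $W_0=W$. The fourth moments give $\mathbb E\|\Delta_h\|\le C\|h\|_\infty N^{-1/2}$. The matrix $A-GSWS^*$ is diagonal, and its norm is $o(1)$ because $W(x,x)\in L^2$. All claims follow, using finite nets in $\mathcal H$ for (b).

In the remaining cases $W$ is bounded. We use two standard inequalities for independent copies $v_1,\dots,v_N$ of a random vector $v$ with $\Lambda=\mathbb Evv^*$.

- The matrix $X$ with rows $v_i$ satisfies [28, Theorem 5.48]
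$$(\mathbb E\|X\|^2)^{1/2}\le(N\|\Lambda\|)^{1/2}+C\,(\log N\;\mathbb E\max_i\|v_i\|^2)^{1/2}. \tag{B1}$$
The bound does not involve the dimension, so it also holds in a separable Hilbert space.
- If $v_i=v(x_i)$, $\|v\|^2\le b$, $\|\Lambda\|\le1$ and $|h|\le1$, the intrinsic Bernstein inequality [29, Corollary 7.3.2] gives
$$\mathbb E\Big\|\frac1N\sum_ih(x_i)v_iv_i^*-\mathbb E\,hvv^*\Big\|\le C(\sqrt\epsilon+\epsilon),\qquad \epsilon=\frac bN\log\frac{2\operatorname{tr}\Lambda}{\|\Lambda\|}. \tag{B2}$$

*Pointwise bounds.* Let $\Theta_s$ multiply $e_a$ by $\min(1,s/s_a)$ and act as the identity on the orthogonal complement of the $e_a$. We claim that, for all $x$ and all $0<s\le4$,

$$\|\Theta_sk_x\|\le Cs^\gamma,\qquad \|(1-P_0)W(x,\cdot)\|+\|(1-P_0)W(\cdot,x)\|\le Cs_0^\gamma. \tag{B3}$$

Both bounds are trivial if $\gamma=0$, and the first is trivial if $s\ge1$. Otherwise, let $\mathcal B$ be the ball in Eq. (3). The average of $k_y$ over $\mathcal B$ is $\mathcal K^*1_{\mathcal B}/\mu(\mathcal B)$, and it lies within $\varepsilon$ of $k_x$. Since $\|\Theta_s\mathcal K^*\|\le s$, we get $\|\Theta_sk_x\|\le\varepsilon+Cs\varepsilon^{-d/2}$. Take $\varepsilon=s^\gamma$. The second bound follows in the same way from $\|(1-P_0)W\|\le s_0$ and $\|(1-P_0)W^*\|\le s_0$.

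The first bound in (B3) implies

$$\sum_a\min(1,s_a/s)^2\varphi_a(x)^2\le Cs^{2\gamma-2}. \tag{B4}$$

Integrating at $s=s_0$ gives $\dim\mathcal E\le Cs_0^{2\gamma-2}\le CN\theta^2/\eta^2=o(N)$.

*Part (a).* Let $W_1=W-W_0$, so that $\|W_1\|\le2s_0$. The function $(P_0W)(x,\cdot)$ is the first component of the projection of $k_x$ onto the retained $e_a$. It therefore differs from $W(x,\cdot)$ by at most $\|\Theta_{s_0}k_x\|$. Applying $P_0$ and using (B3), we see that every row of $W_1$ has $L^2$ norm at most $Cs_0^\gamma$. The same holds for the columns. Moreover, $W_0(x,\cdot)$ lies in $\mathcal E$ and has bounded norm, so (B4) gives $|W_1|\le Cs_0^{\gamma-1}$.

A matrix $X$ with zero diagonal equals $4\,\mathbb E_I[1_IX1_{I^c}]$, where $I$ is a uniformly random set of indices. It thus suffices to bound the matrix $(W_1(x_i,y_j))$, with $(y_j)$ an independent sample. The scalar Chernoff bound gives

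$$\mathbb E\max_i\sum_jW_1(x_i,y_j)^2\le C(Ns_0^{2\gamma}+s_0^{2\gamma-2}\log N).$$

Apply (B1) to the rows, conditionally on $(y_j)$. Their second moment matrix is the Gram matrix of the functions $W_1(\cdot,y_j)$, which we bound by a second application of (B1). The result is

$$\mathbb E\|(W_1(x_i,y_j))\|\le C\big(Ns_0+s_0^\gamma\sqrt{N\log N}+s_0^{\gamma-1}\log N\big).$$

Multiply by $G/N$ and add the diagonal of $GSW_0S^*$. This gives $\mathbb E\|A-GSW_0S^*\|\le C(\eta+\theta/\eta)\to0$.

*Parts (b) and (c).* Apply (B2) with $\Lambda=L_s^2$, using (B4) and $\operatorname{tr}L_s^2\le2/s^2$. For $s_0\le s\le4$,

$$\mathbb E\|L_s\Delta_hL_s\|\le C\|h\|_\infty\,s^{\gamma-1}\sqrt{\log(8/s)/N}. \tag{B5}$$

The linear term of (B2) has been absorbed, because the right side of (B5) is $O(\theta/\eta)$.

At $s=s_0$ we have $L_s=1$, so $\mathbb E\|\Delta_h\|\le C\|h\|_\infty\theta^{1/2}$. Finite nets then give $\sup_{\mathcal H}\|\Delta_h\|=o(1)$ for $\eta=\theta^{1/2}$. Increasing $\eta$ replaces $\Delta_h$ by a compression of itself, so (b) holds if $\eta\to0$ slowly enough.

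Finally, multiply (B5) by $Gs$ and sum over the dyadic scales. The sum is $O(\theta)$ in the diluted regime and $O(\delta^{\gamma/2})$ in the dense regime. This proves (c). ∎

### 2. Comparison of resolvents

**Lemma 3.** *Assume (I), and assume that $W$ has no eigenvalue with positive real part. For each $R$ there is $R'$ such that the following holds whp, simultaneously for all $z\in\mathbb H$. If one of $M(z)$ and $\chi^{\rm eff}(z)$ exists with norm at most $R$, then the other exists with norm at most $R'$.*

*If (II) also holds, then for fixed $z\in\mathbb H$ and $u_p=(1_p(x_i)/\sqrt N)_i$,*

$$u_p^*M(z)u_q-\langle1_p,\chi^{\rm eff}(z)1_q\rangle=o(1).$$

*Proof.* By Lemma 2(a), we may replace $A$ by $GSW_0S^*$ and $W$ by $W_0$. Put $\zeta=z/G$ and $h=h_z$. Let $\iota$ denote either $S$ or the inclusion $\mathcal E\subset L^2$. In both cases, the Woodbury identity reads

$$z\,(z/h-G\iota W_0\iota^*)^{-1}=h+h\iota Q\iota^*h,\qquad Q=(\zeta-W_0\Gamma)^{-1}W_0,\quad\Gamma=\iota^*h\iota, \tag{B6}$$

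and either inverse exists exactly when the other does. The functions $h$ and $1/h$ are bounded, and $\iota^*\iota=1+o(1)$. Hence a bound $O(1)$ on the resolvent is equivalent to a bound $O(|z|)$ on $Q$. The two choices of $\Gamma$ differ by $\Delta_h$.

*The region $|\zeta|\ge\delta$.* By (A1), for both choices of $\Gamma$,

$$\|W_0\Gamma P_0-W\|\le C\big(G^{-1}+\|\Delta_1\|+(\delta G)^{-2}\big).$$

The resolvent of $W$ has a finite supremum $R_\delta$ on $\{\operatorname{Re}\zeta\ge0,\ |\zeta|\ge\delta\}$. In the diluted regime this is because $\delta=2$, and in the dense regime it follows from the spectral assumptions. In the dense regime, choose $\delta\to0$ so slowly that $R_\delta\le\delta G$ and $R_\delta\,(G^{-1}+\theta^{1/2}+(\delta G)^{-2})\to0$. This choice does not depend on $\eta$. In both regimes, and for both $\Gamma$, we then have $\|Q\|\le2R_\delta\le2|z|$ whp.

*The region $|\zeta|\le\delta$.* Suppose $\|Q\|\le C|z|$ for one of the two choices. Take a dyadic $s\in[|\zeta|,2|\zeta|]$ and put $L=L_s$. The definition of $Q$ gives

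$$Q=\frac{W_0(1+\Gamma Q)}\zeta=\frac{(1+Q\Gamma)W_0}\zeta=\frac{W_0}\zeta+\frac{W_0\Gamma(1+Q\Gamma)W_0}{\zeta^2}.$$

On $\mathcal E$ we have $\|D^{-1}W_0\|\le1$, $\|W_0D^{-1}\|\le1$ and $\|D^{-1}\|\le G/\eta$. The three expressions therefore yield

$$s\|D^{-1}Q\|\le C|z|,\qquad s\|QD^{-1}\|\le C|z|,\qquad s^2\|D^{-1}QD^{-1}\|\le C|z|/\eta .$$

Since $L^{-1}=\max(1,sD^{-1})$, the operator $\hat Q=L^{-1}QL^{-1}$ satisfies $\|\hat Q\|\le C|z|/\eta$.

Write the other choice as $\Gamma'=\Gamma\pm\Delta_h$, and put $\hat\Delta=\pm L\Delta_hL$. By (A1), $\Delta_h=\Delta_1+z^{-2}\Delta_{h\,Th}$. Lemma 2(b,c) gives $\|\hat\Delta\|=o(\eta^2/|z|)$, uniformly in $z$. Consequently the operator

$$Q'=L(1-\hat Q\hat\Delta)^{-1}\hat QL$$

corresponding to $\Gamma'$ exists, and $\|Q'-Q\|\le2\|\hat Q\|^2\|\hat\Delta\|=o(|z|)$. This proves the first claim.

For bounded $f$ and $u=(f(x_i)/\sqrt N)_i$, we have $\mathbb E\|S^*u-P_0f\|^2\le\|f\|_\infty^2\dim\mathcal E/N\to0$. The second claim follows from this estimate, (B6) and $Q'-Q=o(1)$. ∎

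## Appendix C: The synaptic noise

### 1. The free model

Condition on the features. Write a centered Gaussian matrix with the covariance of $Z$ as $\sum_ag_aB_a$, with real matrices $B_a$ and independent standard Gaussians $g_a$. Let $\ell_a$ be the creation operators on the full Fock space, so that $\ell_a^*\ell_b=\delta_{ab}$. Set

$$Z_+=\sum_aB_a\otimes\ell_a,\qquad Z_-=\sum_aB_a\otimes\ell_a^*,\qquad Z_{\rm free}=Z_++Z_- .$$

For any matrix $X$, identified with $X\otimes1$,

$$Z_-XZ_+=\mathbb E[ZXZ],\quad Z_+^*XZ_+=\mathbb E[Z^\top XZ],\quad Z_-XZ_-^*=\mathbb E[ZXZ^\top]. \tag{C1}$$

We use the following combination of [23, Theorem 2.2] and [24, Theorem 2.5]. Let $H$ be a self-adjoint $k\times k$ matrix that is the sum of an arbitrary deterministic matrix and independent centered terms of norm at most $b$. Put $\sigma^2=\|\mathbb E(H-\mathbb EH)^2\|$, and let $\nu^2$ be the norm of the covariance matrix of its entries. With probability at least $1-(k+1)e^{-t}$, the spectra of $H$ and of its free model are within Hausdorff distance

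$$C\big[(\nu\sigma)^{1/2}\log^{3/4}k+\nu t^{1/2}+b^{1/3}\sigma^{2/3}t^{2/3}+bt\big].$$

For Gaussian $H$, the terms containing $b$ are absent.

Write $s_{\min}(X)=\|X^{-1}\|^{-1}$, with value zero if $X$ is not invertible. Apply the result to the self-adjoint dilation of $X-Z$. Here $\sigma=O(1)$, $\nu=O(N^{-1/2})$ and $b=o(\log^{-2}N)$, and we take $t=10\log N$. Uniformly over matrices $X$ that depend only on the features,

$$|s_{\min}(X-Z)-s_{\min}(X-Z_{\rm free})|=o(1) \tag{C2}$$

with probability $1-O(N^{-9})$. The same result gives $\|Z\|=O(1)$ whp.

The function $s_{\min}$ is 1-Lipschitz. A net of mesh $1/N$ therefore shows that whp (C2) holds for $X=z-A$ at all $|z|\le N$. For $|z|>N$, both quantities exceed $N/2$, because $\|A\|=O(G)$ by Lemma 2.

### 2. Factorization

The next lemma adapts to non-normal matrices the Fock-space factorization behind Lehner's formula [30]. With $M=M(z)$, define

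$$\mathcal X=(1-Z_-M)\,M^{-1}(1-MZ_+),\qquad \Phi(X)=\mathbb E[Z^\top M^*XMZ].$$

**Lemma 4.** *Fix a closed set $\mathcal C\subset\mathcal D\cap\mathbb H$ and $R<\infty$. The following hold whp, uniformly over those $z\in\mathcal C$ at which $\|M(z)\|\le R$:*

*(a) $\|M-m_z\|_F^2=o(N)$, and $\Phi^k(1)=(V^\top|m_z|^2)^k1+o(1)$ in norm for each fixed $k$;*

*(b) $\mathcal X=z-A-Z_{\rm free}+o(1)$ in norm;*

*(c) the Neumann series for $(1-MZ_+)^{-1}$ and $(1-Z_-M)^{-1}$ converge and have bounded norm.*

*Proof.* Write $X\sim f$ if $\|X\|=O(1)$ and $\|X-f\|_F^2=o(N)$. This relation respects products and adjoints.

We have $M-m_z=MAm_z$. By Lemma 2(a), this bounded matrix is within $o(1)$ in norm of a matrix of rank $o(N)$. Hence $M\sim m_z$.

Next, if $X\sim f$, then in operator norm

$$\mathbb E[ZXZ]=Tf+o(1),\quad \mathbb E[Z^\top XZ]=V^\top f+o(1),\quad \mathbb E[ZXZ^\top]=Vf+o(1). \tag{C3}$$

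Indeed, in each case the off-diagonal $(i,j)$ entry is $O(|X_{ji}|/N)$, so the off-diagonal part has Frobenius norm $O(N^{-1/2})$. The $i$th diagonal entry of the first matrix is $N^{-1}\sum_kT(x_i,x_k)X_{kk}+o(1)$. By the Cauchy–Schwarz inequality, we may replace $X_{kk}$ by $f(x_k)$. Hoeffding's inequality then gives $(Tf)(x_i)+o(1)$ for all $i$ at once. The other two diagonals are treated identically. Finite nets make these estimates uniform over precompact families of $f$.

Part (a) follows by induction. Expanding $\mathcal X$ and using (C1) gives

$$\mathcal X=z-A-Z_{\rm free}+\mathbb E[ZMZ]-\Sigma_z,$$

so (C3) proves (b).

Finally, (C1) and (C3) give

$$\|(MZ_+)^k\|^2=\|\Phi^k(1)\|\le\|(V^\top|m_z|^2)^k1\|_\infty+o(1),$$

$$\|(Z_-M)^k\|^2\le\|(V|m_z|^2)^k1\|_\infty+o(1).$$

The set $\{m_z:z\in\mathcal C\}\cup\{0\}$ is compact, and $r(V|m|^2)<1$ on it. A single $k$ therefore makes both bounds smaller than $1/4$ for all $z$. This proves (c). ∎

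*Proof of Lemma 1.* Choose a step kernel $W'$ within $\varepsilon$ of $W$ in $L^2(\mu\otimes\mu)$. By the law of large numbers for U-statistics, $A/G$ differs from $(W'(x_i,x_j)/N)$ by at most $2\varepsilon$ in Frobenius norm whp. Up to unitary equivalence and zero blocks, the latter matrix converges to $W'$. Also $\|Z\|/G\to0$. Thus $(J/G)\oplus0$ is whp unitarily equivalent to an operator within $4\varepsilon$ of $W\oplus0$. Isolated eigenvalues of finite multiplicity persist under small norm perturbations, and $\varepsilon$ is arbitrary. ∎

## Appendix D: Proof of Theorem 1

### 1. Sufficiency

Assume (I) and (II). Suppose $Wf=\lambda f$ with $f\neq0$ and $\operatorname{Re}\lambda>0$. At $z=G\lambda$ we would have $(z-\Sigma_z-GW)f=-\Sigma_zf\to0$, contradicting (II). So Lemma 3 applies, and $M(z)$ is whp bounded on $\mathbb H$. By Lemma 4(b,c), $s_{\min}(z-A-Z_{\rm free})$ is bounded below on $\mathbb H$. By (C2), so is $s_{\min}(z-J)$.

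### 2. Responses

Fix $z\in\mathbb H$ and $\varepsilon>0$, and put $y_0=u_p^*Mu_q$. For $y\in\mathbb C$, consider

$$X_y=\begin{pmatrix}z-J&u_q\\u_p^*&y\end{pmatrix},\qquad M_y=\begin{pmatrix}M^{-1}&u_q\\u_p^*&y\end{pmatrix}^{-1}.$$

If $|y-y_0|\ge\varepsilon$, the Schur complement formula shows that $M_y$ is bounded and differs from $M\oplus0$ by a matrix of rank one. The proof of Lemma 4(b,c) uses only that $M$ is bounded and that $M\sim m_z$. It therefore applies to $M_y$, with noise $Z\oplus0$. By (C2) and a net in $y$, the matrix $X_y$ is whp invertible for all such $y$ in any fixed disk.

However, $X_y$ is singular at $y=u_p^*\chi(z)u_q$, which is bounded. This value must therefore lie within $\varepsilon$ of $y_0$. Lemma 3 and $N_p/N\to\alpha_p$ give Eq. (6).

### 3. Necessity

Assume uniform stability with constant $R$. By (C2), whp $\|(z-A-Z_{\rm free})^{-1}\|\le2R$ on $\mathbb H$.

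*Step 1: a bound on $M$.* Let $\mathcal C\subset\mathcal D\cap\mathbb H$ be closed, connected and unbounded. Suppose $\|M(z)\|\le4R$ at some $z\in\mathcal C$. Lemma 4(b) gives $\|\mathcal X^{-1}\|\le3R$.

Let $\omega$ be the vacuum vector. The operator $Z_-M$ annihilates $v\otimes\omega$, so

$$\mathcal X^{-1}(v\otimes\omega)=\sum_{k\ge0}(MZ_+)^k(Mv\otimes\omega).$$

The terms lie in different levels of the Fock space and are orthogonal. Hence

$$\sum_{k\ge0}\langle Mv,\Phi^k(1)Mv\rangle\le9R^2\|v\|^2. \tag{D1}$$

The term $k=0$ improves the assumed bound to $\|M\|\le3R$. Now $s_{\min}(z-\Sigma_z-A)$ is continuous on $\mathcal C$ and diverges as $|z|\to\infty$. We have just shown that it avoids the interval $[1/(4R),1/(3R))$. So whp $\|M(z)\|\le3R$ and (D1) hold on all of $\mathcal C$.

*Step 2: a bound on $m_z$.* Fix $z\in\mathcal C$ and write $m=m_z$. By Lemma 4(a), $M$ acts as multiplication by $m(x_i)$, up to $o(1)$, on all but $o(N)$ of the coordinate vectors. Insert these vectors into (D1), keep finitely many terms, and let $N\to\infty$. This gives

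$$|m|^2f\le9R^2\quad\text{almost everywhere},\qquad f=\sum_{k\ge0}(V^\top|m|^2)^k1 .$$

Since $f=1+V^\top(|m|^2f)$, we obtain $1\le f\le C_1:=1+9R^2\sup V$. It follows that $V^\top(|m|^2f)\le(1-1/C_1)f$, and therefore

$$|m_z|\le3R,\qquad (V^\top|m_z|^2)^k1\le C_1(1-1/C_1)^k. \tag{D2}$$

These constants do not depend on $\mathcal C$.

*Step 3: condition (I).* Fix $y\in\mathbb R$. Let $t_*$ be the infimum of those $t\ge1$ for which the ray $[t,\infty)+iy$ lies in $\mathcal D$. It is finite by Appendix A. Take points $z_j$ on these rays converging to $z_*=t_*+iy$.

By (D2), a subsequence of $m_{z_j}$ converges weakly in $L^2$ to a bounded function $m$. Then $Tm_{z_j}\to Tm$ pointwise. Since $|z_j-Tm_{z_j}|\ge1/(3R)$, the functions $m_{z_j}=1/(z_j-Tm_{z_j})$ converge almost everywhere, and $m=1/(z_*-Tm)$. The bounds (D2) pass to the limit by dominated convergence, so $z_*\in\mathcal D$. As $\mathcal D$ is open, $t_*=1$. This proves (I).

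*Step 4: condition (II).* Step 1 now applies with $\mathcal C=\mathbb H$, so whp $\sup_{\mathbb H}\|M\|\le3R$. By Lemma 1, $W$ has no eigenvalue with positive real part. Lemma 3 then bounds the deterministic quantity $\sup_{\mathbb H}\|\chi^{\rm eff}\|$ for all large $N$. ∎
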